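\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dg}{D_{\mathrm{grad}}}
\newcommand{\Dp}{D_{\mathrm{poly}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Gradient Scarcity with Latent Graph Learning:\\ A Circuit Law for Every Sparse Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a graph is learned from a few labelled nodes, most edges receive almost no hypergradient. A standard remedy for this \emph{gradient scarcity} is to let one shared model compute all edge weights from features. We determine how large such a model can be if it is to be trained by gradients. In our setting, whether an edge joins two nodes of the same class depends on one hidden direction of a $D$-dimensional Gaussian feature, through a link function of Hermite rank $r$. The $n$-node graph and the labelled set are arbitrary. Let $N_k$ be the number of cycles of length $k$ once all labelled nodes are merged. For $r\ge2$ the critical dimension is $\max_kN_k^{1/(rk-1)}$, up to powers of the maximum degree and of $\log n$, and a similar formula holds for $r=1$. Below it, $O(\log n)$ gradient steps recover the hidden direction. Above it, the number of passes needed to beat a random guess grows at least in proportion to $D$, whatever the classifier, the inner solver, the graph regularizer and the optimizer. This lower bound uses no complexity assumption. The obstacle is not overfitting: on a sparsely labelled grid with $r=2$, the critical dimension is $n^{1/7}$, while the data identify models of dimension almost $n$. For $r=2$, we also show that one extra input per edge raises the critical dimension to $\max_kN_k^{1/k}$, beyond which low-degree polynomials cannot detect the signal.
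\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} Semi-Supervised Learning (SSL), a graph over the data compensates for a shortage of labels. This works when edges join nodes of the same class, which many edges of an observed graph fail to do. It is therefore natural to learn the edge weights, for instance by bilevel optimization \cite{lds}.

The labels must then supervise the graph as well as the classifier. With a Graph Neural Network (GNN), edges far from the labels get no gradient \cite{slaps}. Ghanem, Vaiter and Keriven \cite{gvk} proved that this \emph{gradient scarcity} survives in bilevel optimization, and that hypergradients are exponentially damped under Laplacian regularization. Their experiments favour two remedies: a Graph-to-Graph (G2G) model, whose parameters are shared by all edges, and graph regularization. They observe that scarcity differs from overfitting, and leave open how it depends on the placement of the labels.

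Both remedies make every edge weight move during training. Whether the weights move in an informative direction is a different question, and it cannot be settled by bounding one hypergradient of one architecture. We ask instead how many parameters of a G2G model a given labelled graph can supervise, over all gradient-based methods. We answer this question in a Gaussian model of edge features.

\subsection{Semi-supervised learning on a noisy graph}

Let $\mathcal G=(V,E)$ be any simple graph with $n$ nodes and maximum degree $\Delta\ge1$. Let $S=V_{tr}\cup V_{out}$ be any set of $m$ labelled nodes. The labels $\sigma_i\in\{\pm1\}$ are independent and uniform, and only $\sigma_S$ is observed. For $e=\{i,j\}$, put $s_e=\sigma_i\sigma_j$. Half of the edges are thus spurious on average, and features are needed to tell which.

A hidden direction $\mu$ is drawn uniformly from the unit sphere of $\R^D$, independently of $\sigma$. Given $(\sigma,\mu)$, the edge features $x_e\in\R^D$ are independent, with densities
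\begin{equation}\label{eq:model}
\big(1+s_e\,h(\ip{\mu}{x})\big)\,\varphi(x),
\end{equation}
where $\varphi$ denotes the standard Gaussian density in any dimension. They are the rows of $X\in\R^{E\times D}$. The known link $h$ has Gaussian mean zero, is not almost everywhere zero, and satisfies $\|h\|_\infty<1$. Each $x_e$ is marginally standard Gaussian, and the ideal weight of $e$ is
\[
\PP(s_e=1\mid x_e,\mu)=\tfrac12\big(1+h(\ip{\mu}{x_e})\big).
\]
Learning the graph therefore means learning $\mu$. We expand $h=\sum_{j\ge r}h_jH_j$ in orthonormal Hermite polynomials, with $h_r\ne0$, and call $r\ge1$ the \emph{Hermite rank}. Monotone links have $r=1$, and links that decrease with $|\ip{\mu}{x}|$ have $r=2$. We write $f(\rho)=\sum_jh_j^2\rho^j$.

Throughout, $h$ is fixed and $n\to\infty$, while $\mathcal G$, $S$ and $D$ may vary arbitrarily with $n$. Constants $c,C>0$ depend only on $h$, and ``with high probability'' means with probability tending to one. Our bounds match up to powers of
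\[
\kappa=\Delta\log n .
\]

\subsection{Bilevel optimization for latent graph learning}

Consider a G2G model that reads the edge features through a linear first layer $XW$, with $W\in\R^{D\times p}$. Let the rest of the pipeline be arbitrary: further layers, a GNN or a Laplacian inner problem, an exact or unrolled inner solver, any split of $S$, any graph regularizer. The outer objective has the form $F_{out}=\Phi(XW,\vartheta)$, where $\vartheta$ gathers the other parameters, and
\[
\nabla_WF_{out}=X^\top\nabla_1\Phi(XW,\vartheta).
\]
One outer iteration thus uses $X$ only through $2p$ matrix--vector products.

We call $v\mapsto Xv$ a \emph{forward pass} and $c\mapsto X^\top c$ a \emph{backward pass}. A \textbf{gradient-based learner with $T$ passes} is a randomized algorithm that knows $\mathcal G,S,\sigma_S,h$ and makes at most $T$ adaptively chosen passes, with unlimited exact computation in between. It outputs a unit vector $\hat\theta$ and labels $\hat\sigma$. This covers joint, alternating and bilevel training with any first-order optimizer, including Adam. A product with a mini-batch of rows counts as one pass. Since $D$ forward passes reveal $X$, no lower bound on $T$ can exceed $D$.

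\subsection{Circuits}

Merge all labelled nodes into a single node. A \emph{circuit} is the edge set of a cycle in the resulting multigraph, including loops and pairs of parallel edges. In $\mathcal G$, it is either a path between two labelled nodes with unlabelled interior, or a cycle with at most one labelled node. The sign $t_\Gamma=\prod_{e\in\Gamma}s_e$ of a circuit $\Gamma$ is determined by $\sigma_S$.

Let $N_k$ be the number of circuits with $k$ edges. In particular, $N_1$ counts the edges with two labelled ends. With $\bar N_1=\max(N_1,1)$, define the \emph{gradient capacity}
\begin{equation}\label{eq:capacity}
\Dg=\begin{cases}
\max\big\{1,\ \max_{k\ge1}N_k^{1/(rk-1)}\big\}&\text{if }r\ge2,\\[3pt]
\bar N_1\max\big\{1,\ \max_{k\ge2}(N_k/\bar N_1)^{1/(k-1)}\big\}&\text{if }r=1.
\end{cases}
\end{equation}
The proofs use it as follows. Set $q_0=1/\Dg$ if $r\ge2$, and $q_0=\bar N_1/\Dg$ if $r=1$. Then
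\begin{equation}\label{eq:q0}
1/\Dg\le q_0\le1,\qquad N_k\,q_0^{\,rk-2}\le\Dg\quad\text{for all }k\ge1.
\end{equation}
If $q_0<1$, the last inequality is an equality for some $k$ with $rk\ge2$.

\subsection{Contributions}

\textbf{We prove that scarcity persists for every gradient-based learner.} Finding $\mu$, or classifying better than chance, takes at least order $D/(\kappa^3\Dg)$ passes (Theorem~\ref{thm:lower}). \textbf{We prove that $\Dg$ is the right threshold}: $O(\log n)$ passes recover $\mu$ up to sign when $D\le\Dg/\kappa^7$ (Theorem~\ref{thm:upper}). This gives the exponent of the critical dimension on every graph of degree $n^{o(1)}$, for every placement of the labels and every admissible link. For $r\ge2$, each additional hop in a circuit divides its value as supervision by about $D^r$. This is an exponential damping with distance that does not depend on the architecture.

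\textbf{We separate scarcity from overfitting}, by showing that an objective whose maximizer recovers $\mu$ exists far above $\Dg$ (Proposition~\ref{prop:stat}). Finally, for $r=2$, \textbf{we give a remedy that can enlarge the capacity polynomially}, together with a matching bound for low-degree polynomial tests (Theorem~\ref{thm:poly}).

\section{Related work}

Bilevel learning of edge probabilities was developed in \cite{lds}. The scarcity results of \cite{slaps,gvk} bound individual edge gradients for specified classifiers. They do not address shared parameters or a whole training run. The experiments of \cite{kim} attribute a sizeable part of the gains of bilevel graph learning to the inner training schedule. Generalization bounds for tuning parametric graphs across problem instances appear in \cite{balcan}.

When $\mu$ is known, \eqref{eq:model} is a synchronization problem, close to the labelled and censored block models \cite{hlm,abbs}. Graph attention with Gaussian edge features is analysed on block models in \cite{gat}. Here the edge channel has a high-dimensional unknown parameter, and the graph is arbitrary.

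When all nodes are labelled, our problem is a single-index model. There, online stochastic gradient descent needs about $D^{r-1}$ samples for $r\ge2$ \cite{bgj}, partial-trace estimators need about $D^{r/2}$ \cite{damian}, and sharp spectral thresholds are known \cite{mm}. Lower bounds for a fixed number of iterations of general first-order methods are proved in \cite{cmw}. Informally, our results say that a circuit of length $k$ is worth one sample of rank $rk$. The main difficulty is to show that nothing more can be extracted from the hidden labels, by any adaptive strategy.

Several ingredients come from earlier work. Comparing the transcripts of matrix--vector queries under a planted and a null law follows \cite{ser}. Lemma~\ref{lem:reduction} uses the Gaussian observation process of stochastic localization \cite{sl}. The first half of Lemma~\ref{lem:circuits} is the information-percolation argument of \cite{ab,pw}, which we reprove in the form needed. Our algorithms adapt tensor power iteration \cite{rm} and partial traces \cite{hsss}. Cycle consistency is a known tool in synchronization \cite{ls}, and Theorem~\ref{thm:poly}(ii) uses the low-degree method \cite{kwb}.

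\section{Hypergradient scarcity with G2G models}\label{sec:lower}

We now state the main result.

\begin{theorem}\label{thm:lower}
Let $T\ge1$ satisfy $T\kappa^3\Dg=o(D)$, and consider any gradient-based learner with $T$ passes.
\begin{enumerate}
\item[(i)] With high probability, $\ip{\hat\theta}{\mu}^2\le\kappa^{-2}$.
\item[(ii)] Suppose also that $D\le n$ and $m\le n/2$. For each fixed $\varepsilon>0$, with high probability $\hat\sigma$ is correct on at most a fraction $1/2+\varepsilon$ of the unlabelled nodes.
\end{enumerate}
\end{theorem}

The proof has three steps. Until the learner finds a direction correlated with $\mu$, it sees only a very noisy copy of $z=X\mu$ and $T$ linear measurements of $z$. The information in the noisy copy is bounded by counting circuits. The measurements then add little, however they are chosen.

Let $\PP$ be the law of the model, and let $\QQ$ be the law obtained by replacing $h$ with $0$. Under $\QQ$, the matrix $X$ is standard Gaussian and independent of $(\sigma,\mu)$. Unmarked expectations refer to $\PP$. We write $\KL(A\mid B)$ for the Kullback--Leibler divergence of the conditional law of $A$ given $B$ under $\PP$ from that under $\QQ$, averaged over $B$ under $\PP$.

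Set $q=q_0/\kappa^2$, so that $q\le1/2$ for large $n$. With an independent standard Gaussian $g\in\R^E$, define $y$ and $w$ by
\[
y=\sqrt q\,z+\sqrt{1-q}\,g,\qquad z=\sqrt q\,y+\sqrt{1-q}\,w .
\]
Under $\QQ$, they are independent standard Gaussians. Under $\PP$ and given $\sigma$, their joint density is $\prod_e(1+s_eh(z_e))\varphi(y_e)\varphi(w_e)$.

\subsection{Reduction to a noisy copy and linear measurements}

Append $\hat\theta$ to the run as a last forward pass, and let $\mathcal V$ be the span of the forward vectors submitted so far. The \emph{stopped run} is interrupted just before answering the first forward pass for which the projection of $\mu$ on $\mathcal V$ has squared norm larger than $q$.

\begin{lemma}\label{lem:reduction}
There is a procedure, the same under $\PP$ and $\QQ$, with the following properties. It receives $\sigma_S$, $y$, and a seed $\omega$ that contains $\mu$ and is independent of $(\sigma,y,w)$. It makes at most $T$ measurements $\alpha_t=\ip{c_t}{w}$ along adaptively chosen orthonormal vectors $c_t$. Its output has the same joint law with $(\sigma,\mu)$ as the stopped run.
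\end{lemma}

\begin{proof}
Write $X=z\mu^\top+Z$. Given $\mu$, the rows of $Z$ are independent standard Gaussians on $\mu^\perp$, independent of $(\sigma,z)$.

By linearity and Gram--Schmidt, it suffices to answer orthonormal backward vectors $c_t$, and forward vectors $v_s=u_s+\beta_s\mu$ with the $u_s$ orthonormal in $\mu^\perp$. This is possible because $\mu\notin\mathcal V$ before the interruption. The squared projection of $\mu$ on $\mathcal V$ equals $\|\beta\|^2/(1+\|\beta\|^2)$. The answered passes therefore satisfy $\sum_s\beta_s^2\le B:=q/(1-q)$.

At each backward pass we record $c_t^\top z$ and $Z^\top c_t$, which determine $X^\top c_t$. Given $z$ and $\mu$, the history reveals only the adaptively chosen products $Zu_s$ and $Z^\top c_t$. The block of $Z$ orthogonal to all previous $c_t$ and $u_s$ thus remains standard Gaussian. Let $\Pi$ be the projection on the span of the previous $c_t$. A new forward pass has the conditional law of
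\[
\Pi(\beta_sz+Zu_s)+(I-\Pi)(\beta_sz+g_s),
\]
where $g_s$ is a fresh standard Gaussian. The first term is known from the record. In a new backward pass, $Z^\top c_t$ has coordinate $c_t^\top Xv_s-\beta_sc_t^\top z$ along each previous $u_s$, and is a fresh Gaussian on the rest of $\mu^\perp$.

It remains to supply the numbers $c_t^\top z$ and the vectors $\beta_sz+g_s$. The former equal $\sqrt q\,c_t^\top y+\sqrt{1-q}\,\alpha_t$. For the latter, let $Y(\tau)$ be $\tau z$ plus a standard Brownian motion, for $0\le\tau\le B$, and realize $y$ as $\sqrt{(1-q)/B}\,Y(B)$. The path $Y$ is built from $y$ and an independent Brownian bridge, which we include in $\omega$. Read its increments over consecutive intervals of lengths $\beta_s^2$, and divide them by $\beta_s$. Each length is chosen from $z$ and the past, so the strong Markov property shows that the results have the law of $\beta_sz+g_s$. If $\beta_s=0$, use a fresh Gaussian instead.
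\end{proof}

\subsection{Information carried by the circuits}

Define the functions of $y_e$
\[
a_e=\E_\QQ[h(z_e)\mid y_e],\qquad b_e=\E_\QQ[w_eh(z_e)\mid y_e].
\]
Their Hermite expansions are $a_e=\sum_jh_jq^{j/2}H_j(y_e)$ and $b_e=\sqrt{1-q}\sum_jh_j\sqrt j\,q^{(j-1)/2}H_{j-1}(y_e)$. Hence
\begin{equation}\label{eq:ab}
\E_\QQ a_e=0,\qquad \E_\QQ a_e^2\le q^r,\qquad \E_\QQ b_e^2\le rq^{r-1}.
\end{equation}
Also $|a_e|\le\|h\|_\infty$ and $|b_e|\le1$. Given $\sigma$, the density of $y_e$ is $(1+s_ea_e)\varphi(y_e)$. Let $\bar w=\E[w\mid\sigma_S,y]$.

\begin{lemma}\label{lem:circuits}
For large $n$, we have $\KL(y\mid\sigma_S)+\E\|\bar w\|^2\le Cq\kappa^2\Dg$.
\end{lemma}

\begin{proof}
Let $\nu_e=\E[s_e\mid\sigma_S,y_{E\setminus e}]$ and $\eta=q^r/(1-\|h\|_\infty)$, which is less than $1$ for large $n$. We first show that
\begin{equation}\label{eq:perc}
\sum_e\E\nu_e^2\le\sum_kkN_k\,\eta^{k-1}.
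\end{equation}

Fix $e$ and $e'\ne e$. Consider an observation of $s_{e'}$ with density $1+s_{e'}a$ relative to a reference law $\E_0$, under which $a$ has mean zero. Condition on $\sigma_S$ and on the observations of the edges other than $e,e'$. Let $A$, $A'$ and $A''$ be the conditional means of $s_e$, $s_{e'}$ and $s_es_{e'}$. After the new observation, the expected squared posterior mean of $s_e$ is
\[
\E_0\frac{(A+aA'')^2}{1+aA'}=A^2+(A''-AA')^2\,\E_0\frac{a^2}{1+aA'} .
\]
We may assume $|A'|<1$, since otherwise the observation has no effect. For the observation $y_{e'}$, the last expectation is at most $\eta$. Now suppose instead that $s_{e'}$ is revealed with probability $\eta$ and erased otherwise. Then $a=\pm1$ with probability $\eta/2$ each and $a=0$ otherwise, so the last expectation is $\eta/(1-A'^2)\ge\eta$.

Replacing the observations one at a time by such erasures can therefore only increase $\E\nu_e^2$. Afterwards, the posterior mean of $s_e$ is zero unless $e$ forms a circuit with revealed edges. Indeed, if it does not, one end of $e$ lies in a revealed component that contains neither the other end nor a labelled node, and that component can be flipped. A union bound over circuits proves \eqref{eq:perc}.

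Given $\sigma_S$ and $y_{E\setminus e}$, the pair $(y_e,w_e)$ has density $(1+\nu_eh(z_e))\varphi(y_e)\varphi(w_e)$. Thus $\bar w_e=\nu_eb_e/(1+\nu_ea_e)$, and \eqref{eq:ab} gives $\E\bar w_e^2\le Cq^{r-1}\E\nu_e^2$.

Next, order the edges and apply the chain rule to $\KL(y\mid\sigma_S)$. Let $\nu_e'$ be the mean of $s_e$ given $\sigma_S$ and the earlier coordinates of $y$. The term of $e$ is bounded by the corresponding $\chi^2$-divergence, hence by $q^r\E\nu_e'^2$. By Jensen's inequality this is at most $q^r\E\nu_e^2$.

Combining these bounds with \eqref{eq:perc}, \eqref{eq:q0} and $q=q_0/\kappa^2$, the quantity in the lemma is at most
\[
Cq\sum_kk\,C^{k-1}N_kq^{rk-2}\le Cq\kappa^2\Dg\sum_kk\,(C/\kappa^2)^{k-1}.
\]
The last series is bounded because $\kappa\to\infty$.
\end{proof}

\subsection{Information carried by the backward passes}

Call $y$ \emph{typical} if $\max_e|y_e|\le3\sqrt{\log n}$. Each $y_e$ has density at most $2\varphi$, so $y$ is typical with high probability. If it is not, we abort the procedure of Lemma~\ref{lem:reduction} and set $\alpha=0$.

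\begin{lemma}\label{lem:backward}
For large $n$, both $\KL(\alpha\mid\omega,\sigma_S,y)$ and $\KL(\alpha\mid\omega,\sigma,y)$ are at most $2\E\|\bar w\|^2+CT\kappa$.
\end{lemma}

\begin{proof}
Replacing $T$ by $\min(T,|E|)$ and padding, we may assume that exactly $T$ measurements are made. Fix $\omega$, $\sigma_S$ and a typical $y$.

\emph{Step 1: $w$ is sub-Gaussian.} Given $\sigma$, the $w_e$ are independent, with densities
\begin{equation}\label{eq:wdens}
c\,\varphi(w_e)\le\frac{1+s_eh(z_e)}{1+s_ea_e}\,\varphi(w_e)\le C\varphi(w_e).
\end{equation}
They are thus uniformly sub-Gaussian around their means $m_e(\sigma)=s_eb_e/(1+s_ea_e)$, which are bounded by $C$.

Gaussian smoothing makes $a_e$ a $C\sqrt q$-Lipschitz function of $y_e$. As it is centred, $|a_e|\le C\sqrt{q\log n}$. The posterior of the unlabelled signs is the Ising measure proportional to $\prod_e(1+s_ea_e)$. Flipping one end of $e$ changes the conditional law of the other end by at most $|a_e|$ in total variation. So the Dobrushin interdependence matrix has row and column sums at most $C\Delta\sqrt{q\log n}\le1/2$.

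Under this condition, K\"ulske's inequality \cite[Theorem~1]{kulske} states that a function $F$ with single-site oscillations $\delta_i$ exceeds its mean by $u$ with probability at most $\exp(-cu^2/\sum_i\delta_i^2)$. For $F=\pm\ip{\lambda}{m(\sigma)}$ we have $\delta_i\le C\sum_{e\ni i}|\lambda_e|$, whence $\sum_i\delta_i^2\le C\Delta\|\lambda\|^2$. Consequently, with $K=C\Delta$,
\begin{equation}\label{eq:mgf}
\E\big[e^{\ip{\lambda}{w}}\mid\sigma_S,y\big]\le\exp\big(\ip{\lambda}{\bar w}+K\|\lambda\|^2/2\big)\qquad\text{for all }\lambda\in\R^E.
\end{equation}

\emph{Step 2: a density bound for fixed measurements.} Let $U\in\R^{E\times T}$ have orthonormal columns. For a density $\pi$ on $\R^E$, put
\[
\pi_U(\alpha)=\int_{\ker U^\top}\pi(U\alpha+u)\,du .
\]
By the Cauchy--Binet formula, some $T\times T$ minor of $U$ has absolute value at least $|E|^{-T/2}\ge n^{-T}$. Parametrize the affine space $\{U^\top w=\alpha\}$ by the coordinates outside this minor. If $\pi$ is a product of densities bounded by $C$, this gives $\pi_U(\alpha)\le(Cn)^T$ for every $\alpha$.

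By \eqref{eq:wdens}, this applies to the density $\pi^\sigma$ of $w$ given $(\sigma,y)$. It also applies to each normalized tilt $e^{\ip{\lambda}{w}}\pi^\sigma(w)/\E[e^{\ip{\lambda}{w}}\mid\sigma,y]$, whose factors are at most $(C/c)\varphi(w_e-\lambda_e)$. For $\lambda=U\zeta$, the exponential factor is constant on the affine space, so
\[
\pi^\sigma_U(\alpha)\le(Cn)^Te^{-\ip{\zeta}{\alpha}}\,\E[e^{\ip{U\zeta}{w}}\mid\sigma,y].
\]
Let $\pi$ now be the density of $w$ given $(\sigma_S,y)$. Average over the posterior of $\sigma$, use \eqref{eq:mgf}, and optimize over $\zeta$:
\begin{equation}\label{eq:density}
\pi_U(\alpha)\le(Cn)^Te^{-\|\alpha-U^\top\bar w\|^2/(2K)}\le(Cn)^Te^{\|\bar w\|^2/(2K)-\|\alpha\|^2/(4K)} .
\end{equation}
The right-hand side does not depend on $U$.

\emph{Step 3: adaptivity.} The answers $\alpha$ determine the matrix $U(\alpha)=[c_1,\dots,c_T]$. Under $\QQ$, the vector $\alpha$ is standard Gaussian. Given $\alpha$, the vector $w$ is $U(\alpha)\alpha$ plus a standard Gaussian on $\ker U(\alpha)^\top$. Under $\PP$, the density of $\alpha$ is therefore
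\[
\varphi(\alpha)\,\E_\QQ[\pi(w)/\varphi(w)\mid\alpha]=\pi_{U(\alpha)}(\alpha),
\]
and it obeys \eqref{eq:density}. Integration shows that $e^{\|\alpha\|^2/(8K)}$ has conditional mean at most $(Cn)^T(CK)^{T/2}e^{\|\bar w\|^2/(2K)}$. By Jensen's inequality,
\[
\E\big[\|\alpha\|^2\mid\omega,\sigma_S,y\big]\le4\|\bar w\|^2+CT\kappa .
\]
Finally, whether we condition on $\sigma_S$ or on $\sigma$, the density of $\alpha$ is at most $(Cn)^T$. Its log-ratio to $\varphi(\alpha)$ is thus at most $\|\alpha\|^2/2+CT\log n$. Atypical $y$ contribute nothing, and taking expectations proves both bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By \eqref{eq:q0}, $q\kappa^2\Dg\ge1$. The hypothesis therefore gives $T\kappa=o(qD)$, and in particular $qD\to\infty$. The pair $(\omega,\sigma)$ has the same law under $\PP$ and $\QQ$. Lemmas~\ref{lem:circuits} and~\ref{lem:backward} and the chain rule yield
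\[
\KL(\omega,\sigma_S,y,\alpha)\le C(q\kappa^2\Dg+T\kappa)=o(qD).
\]
For any event $\mathcal E$ determined by a random variable $A$, data processing gives
\begin{equation}\label{eq:dp}
\PP(\mathcal E)\,\log\big(1/\QQ(\mathcal E)\big)\le\KL(A)+\log2 .
\end{equation}

Let $\mathcal E$ be the event that $y$ is typical and the simulated run is interrupted. Under $\QQ$, the final span $\mathcal V$ of the original learner has dimension at most $T+1$ and is independent of $\mu$. For $b>1$, the squared projection of a uniform unit vector on a fixed $j$-dimensional subspace exceeds $bj/D$ with probability at most $\exp(j(1-b+\log b)/2)$ \cite[Lemma~2.2]{dg}. Since $T=o(qD)$, we get $\QQ(\mathcal E)\le e^{-qD/4}$ for large $n$. By \eqref{eq:dp}, $\PP(\mathcal E)\to0$. So with high probability the run is never interrupted, and $\ip{\hat\theta}{\mu}^2\le q\le\kappa^{-2}$. This proves (i).

For (ii), \eqref{eq:ab} gives $\KL(y\mid\sigma)\le|E|q\le n\Delta/\kappa^2$. With the second bound of Lemma~\ref{lem:backward} and $D\le n$, we obtain $\KL(\omega,\sigma,y,\alpha)=o(n)$. Let $\mathcal E'$ be the event that the simulated run finishes with accuracy above $1/2+\varepsilon$. Under $\QQ$, the unlabelled signs are independent of the run, so Hoeffding's inequality gives $\QQ(\mathcal E')\le e^{-\varepsilon^2n}$. By \eqref{eq:dp}, $\PP(\mathcal E')\to0$. Abortion and interruption also have vanishing probability, which proves (ii). \qed

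\section{Graph learning below the capacity}

The next result shows that the circuit counts in \eqref{eq:capacity} can be fully exploited.

\begin{theorem}\label{thm:upper}
If $D\le\Dg/\kappa^7$, there is a polynomial-time gradient-based learner with $O(\log n)$ passes for which $\ip{\hat\theta}{\mu}^2\to1$ in probability.
\end{theorem}

We first analyse one gradient step on a batch of disjoint circuits, and then show that enough batches exist.

\subsection{One gradient step}

We use the signed G2G model $A_e(\theta)=\|\theta\|^rH_r(\ip{\theta}{x_e}/\|\theta\|)/h_r$, which is a polynomial in $(\theta,x_e)$. For a batch $\mathcal B$ of $M$ edge-disjoint circuits of length $k$, let
\begin{equation}\label{eq:objective}
F(\theta)=\frac1M\sum_{\Gamma\in\mathcal B}t_\Gamma\prod_{e\in\Gamma}A_e(\theta).
\end{equation}
A path term propagates one label along the path and compares it with the other label, as an outer objective does. A cycle term is a graph regularizer. Computing $\nabla F$ takes one forward and one backward pass.

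Condition on $(\sigma,\mu)$. Then $\E A_e(\theta)=s_e\ip{\theta}{\mu}^r$, so $\E F(\theta)=\ip{\theta}{\mu}^{rk}$. At a unit vector $\theta$, the gradient $\nabla A_e$ is a combination of $x_e$ and $\theta$ whose coefficients are fixed polynomials in $\ip{\theta}{x_e}$. The density \eqref{eq:model} is at most $2\varphi$, so $A_e$ and $\ip{v}{\nabla A_e}$ have second moments at most some $C_0\ge1$, for all unit $v$. Put $\rho=\ip{\theta}{\mu}$. The product rule and independence give
\begin{equation}\label{eq:step}
\frac{\nabla F(\theta)}{rk}=\rho^{rk-1}\mu+\xi,\qquad \E\ip{v}{\xi}^2\le\frac{C_0^k}{M}\quad\text{for all unit }v.
\end{equation}

\begin{lemma}\label{lem:step}
Let $L\ge4$ and $1/(LD)\le q\le\rho^2$, and assume $Mq^{rk-2}\ge4L^3C_0^kD$. With probability at least $1-2/L^2$, the vector $\theta'=\nabla F(\theta)/\|\nabla F(\theta)\|$ satisfies $\ip{\theta'}{\mu}^2\ge Lq/(1+Lq)$.
\end{lemma}

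\begin{proof}
Let $\gamma=|\rho|^{rk-1}$. Then $\gamma^2\ge q^{rk-1}$, so $C_0^k/M\le\gamma^2/(4L^3qD)$. By Markov's inequality, with probability at least $1-2/L^2$,
\[
\ip{\xi}{\mu}^2\le\frac{\gamma^2}{4LqD}\le\frac{\gamma^2}4
\qquad\text{and}\qquad
\|\xi\|^2\le\frac{\gamma^2}{4Lq}.
\]
The vector in \eqref{eq:step} then has squared component at least $\gamma^2/4$ along $\mu$, and at most $\gamma^2/(4Lq)$ on $\mu^\perp$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

An edge lies in at most $k\Delta^{k-1}$ circuits of length $k$. This has two consequences. First, $N_k\le|E|\Delta^{k-1}$, so $D\le\Dg\le n^5$. Second, a greedy choice finds at least $N_k/(k^2\Delta^{k-1})\ge N_k/(4\Delta)^{k-1}$ edge-disjoint circuits of length $k$.

Let $L=\lceil\log n\rceil$ and $J=\lceil\log_2(LD)\rceil=O(L)$. For $1\le t\le J$, put $q_t=\min\{2^{t-1}/(LD),1/2\}$, so that $q_J=1/2$. We claim that each round $t$ admits a length $k$ with
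\begin{equation}\label{eq:enough}
N_k\,q_t^{\,rk-2}\ge\kappa^{2k+3}D .
\end{equation}

If $q_t\ge\kappa^2q_0$, then $q_0<1$. Take a fixed $k$ with $rk\ge2$ and equality in \eqref{eq:q0}. The left side of \eqref{eq:enough} is at least $\Dg\kappa^{2(rk-2)}\ge\Dg\kappa^{2k-4}$, which suffices.

If $q_t<\kappa^2q_0$, then $q_0>1/\Dg$, because $q_t\ge\kappa^7/(L\Dg)\ge\kappa^2/\Dg$. Hence $r=1$ and $q_0=N_1/\Dg$. Then $k=1$ works, since $N_1/q_t>\Dg/\kappa^2\ge\kappa^5D$. This proves the claim.

At most two lengths are used, and if there are two, one of them is $1$. Circuits of length $1$ share no edge with any other circuit. We can therefore give round $t$ its own batch of $M=\lfloor N_k/(J(4\Delta)^{k-1})\rfloor$ circuits, with all batches edge-disjoint. For large $n$ and all $k$,
\[
\kappa^{2k+3}\ge8JL^3C_0^k(4\Delta)^{k-1}.
\]
By \eqref{eq:enough}, the number inside the floor is at least $8L^3C_0^kDq_t^{2-rk}$. This exceeds $1$ because $q_t^{2-rk}\ge q_t\ge1/(LD)$. So $M$ satisfies the hypothesis of Lemma~\ref{lem:step} with $q=q_t$.

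Start from a uniform unit vector. Its squared overlap with $\mu$ is at least $q_1$ with probability $1-O(L^{-1/2})$. Given $(\sigma,\mu)$, each batch is independent of the current iterate. Since $Lq/(1+Lq)\ge\min(2q,1/2)$, Lemma~\ref{lem:step} raises the squared overlap from $q_t$ to $q_{t+1}$, and the last round raises it to $L/(L+2)$. The total failure probability is $O(L^{-1/2}+J/L^2)=o(1)$.

Finally, for $k\ge2$, \eqref{eq:enough} and $N_k\le|E|\Delta^{k-1}$ force $\kappa^k\le|E|$. Circuits of these lengths can be listed in polynomial time, so the learner can find suitable lengths by testing \eqref{eq:enough}. \qed

\section{Alleviating hypergradient scarcity}

Before turning to remedies, we show that the failure in Theorem~\ref{thm:lower} need not come from a lack of data.

\begin{proposition}\label{prop:stat}
Fix $k$ and suppose that $D\Delta^{k-1}\log n=o(N_k)$. An estimator with unrestricted access to $X$ achieves $\ip{\hat\theta}{\mu}^2\to1$ in probability.
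\end{proposition}

\begin{proof}
Take $M\ge N_k/(4\Delta)^{k-1}$ edge-disjoint circuits of length $k$, and use $A_e(\theta)=h(\ip{\theta}{x_e})$ in \eqref{eq:objective}. For unit $\theta$ and given $(\sigma,\mu)$, the objective is an average of $M$ independent terms in $[-1,1]$, with mean $f(\ip{\theta}{\mu})^k$. Maximize it over a $1/n$-net of the sphere of size at most $(3n)^D$. By Hoeffding's inequality, with high probability it is within $O(\sqrt{D\log n/M})=o(1)$ of its mean on the whole net. Since $f$ is continuous at $1$ and $|f(\rho)|\le|\rho|f(1)$, the maximizer has $|\ip{\hat\theta}{\mu}|\to1$.
\end{proof}

This objective is uniformly close to its expectation, so it does not overfit. The obstacle lies in finding its maximizer with few passes. Our results point to three remedies, which we describe for $r=2$.

\textbf{Labelling adjacent nodes.} Up to a factor $2$, $\Dg$ is the larger of the contributions of the paths and of the cycles. There are at most $m\Delta^j$ paths of length $j$ between labelled nodes. If these nodes are pairwise at distance at least $k$, the paths thus contribute at most $\Delta m^{1/(2k-1)}$. A connected labelled set has $N_1\ge m-1$, which is optimal up to a factor of order $\Delta$.

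\textbf{Regularizing short cycles.} The cycle terms of \eqref{eq:objective} use no labels. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, no other graph regularizer achieves a larger capacity, up to powers of $\kappa$.

\textbf{Supplying the feature norms.} To go beyond $\Dg$ on a given labelled graph, the learner needs information that few passes cannot provide. One number per edge is enough. Define
\[
\Dp=\max\big\{1,\ \max_kN_k^{1/k}\big\}.
\]

\begin{theorem}\label{thm:poly}
Let $r=2$.
\begin{enumerate}
\item[(i)] If $D\le\Dp/\kappa^5$, a polynomial-time learner that is given the norms $\|x_e\|$ and makes $O(\log n)$ passes achieves $\ip{\hat\theta}{\mu}^2\to1$ in probability.
\item[(ii)] If $\ell\Dp=o(D)$, then $|\E_\PP P-\E_\QQ P|\le o(1)\sqrt{\mathrm{Var}_\QQ P}$, uniformly over all polynomials $P$ of degree at most $\ell$ in $X$ with coefficients depending on $\sigma_S$.
\end{enumerate}
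\end{theorem}

\begin{proof}
(i) Given $(\sigma,\mu)$, the variable $(\|x_e\|^2-D)/(\sqrt2h_2)$ has mean $s_e$ and second moment at most $2D/h_2^2$. In \eqref{eq:objective}, substitute it for $A_e(\theta)$ on all but one edge of each circuit. After enlarging $C_0$, \eqref{eq:step} becomes
\[
\nabla F/2=\rho\mu+\xi,\qquad \E\ip{v}{\xi}^2\le C_0^kD^{k-1}/M .
\]
The proof of Lemma~\ref{lem:step} now applies with $\gamma=|\rho|$, provided that $M\ge4L^3C_0^kD^k$. Choose $k$ with $N_k=\Dp^k$. Then $N_k\ge\kappa^{2k+3}D^k$, and the iteration in the proof of Theorem~\ref{thm:upper} goes through with this length in every round.

(ii) Given $\sigma_S$, the likelihood ratio of $X$ is
\[
\Lambda=\E_\mu\sum_Ht_H\prod_{e\in H}h(\ip{\mu}{x_e}).
\]
Here $H$ ranges over the edge sets with even degree at every unlabelled node, and $t_H=\prod_{e\in H}s_e$ is determined by $\sigma_S$. Terms with different $H$ are orthogonal under $\QQ$. Hence the Hermite component of $\Lambda$ of degree $j$ has squared norm $d_j\,\E\ip{\mu}{\mu'}^j$, where $\mu'$ is an independent copy of $\mu$ and the coefficients $d_j\ge0$ are defined by $\sum_jd_j\rho^j=\sum_Hf(\rho)^{|H|}$.

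Every such $H$ is a disjoint union of circuits, and $f(\rho)\le\rho^2$ on $[0,1]$. At $\rho=(2\Dp)^{-1/2}$, it follows that
\[
\sum_jd_j\rho^j\le\exp\Big(\sum_kN_k\rho^{2k}\Big)\le e .
\]
The odd moments of $\ip{\mu}{\mu'}$ vanish, and $\E\ip{\mu}{\mu'}^{2i}\le(2i/D)^i$. The components of degrees $1$ to $\ell$ therefore have total squared norm at most $e\sum_{i\ge1}(2\ell\Dp/D)^i=o(1)$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

Part (ii) concerns detection by polynomials. It is the customary evidence that no efficient method goes far beyond $\Dp$, and it is not a lower bound on running time.

\section{Examples}

Let $r=2$, and choose the $m\le n/2$ labelled nodes uniformly at random. The expected number of paths of length $k$ between labelled nodes is at most $\Delta^km^2/n$. By Markov's inequality and a union bound, with high probability there are at most $\kappa^km^2/n$ of them for every $k$. On the graphs below, $N_1$ is of order $m^2/n$ up to logarithms once this quantity is large.

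It remains to count cycles. Any graph has at most $n\Delta^k$ cycles of length $k$. The square grid has order $n$ unlabelled $4$-cycles and no shorter cycle. A planar random geometric graph of mean degree $d=\log^2n$ has at least order $n$ unlabelled triangles. An Erd\H os--R\'enyi graph of the same degree has at most $d^k$ cycles of length $k$ in expectation. Table~\ref{tab:examples} follows.

\begin{table}[h]
\centering
\caption{Capacities for $r=2$ and $m$ random labels, up to powers of $\log n$}
\label{tab:examples}
\begin{tabular}{lcc}
\toprule
Graph & $\Dg$ & $\Dp$\\
\midrule
Square grid & $\max(m^2/n,\,n^{1/7})$ & $\max(m^2/n,\,n^{1/4})$\\
Random geometric & $\max(m^2/n,\,n^{1/5})$ & $\max(m^2/n,\,n^{1/3})$\\
Erd\H os--R\'enyi & $\max(m^2/n,\,1)$ & $\max(m^2/n,\,1)$\\
\bottomrule
\end{tabular}
\end{table}

On the first two graphs, Proposition~\ref{prop:stat} applies up to $D=n/\mathrm{polylog}\,n$, even without labels. The gap between what the data determine and what gradients find quickly is thus polynomial.

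On the third graph, take $m\le\sqrt n$ and $D=n^b$ with $0<b\le1$. Every gradient-based learner stays at chance level for $D/\mathrm{polylog}\,n$ passes, almost as many as it takes to read $X$. Yet classification is easy once $\mu$ is known. Given $\sigma$, the adjacency matrix with weights $h(\ip{\mu}{x_e})$ has off-diagonal mean $f(1)(d/n)\sigma\sigma^\top$. By the matrix Bernstein inequality, its fluctuations have norm $O(\sqrt{d\log n})=o(d)$, so its leading eigenvector separates the classes with $o(n)$ errors.

\section{Conclusion}

We determined, up to powers of the degree and of $\log n$, the dimension of the G2G models that a labelled graph can supervise through gradients. The answer depends on the graph and the labelled set only through their circuit counts. Parameter sharing and graph regularization can reach this capacity, and no choice of classifier or optimizer exceeds it. It can be raised by labelling adjacent nodes or by supplying nonlinear statistics of the features.

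Our model has two classes, one hidden direction, and conditionally independent edge features, and its unweighted graph carries no class information. Partially homophilous graphs, edge features computed from node features, and matching bounds for graphs of polynomial degree remain open.

\end{document}
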